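# On-line Backpropagation can be Trapped by a Saddle Point for every Order of the Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider feedforward networks of any size in which the inputs are connected to all units and all hidden units are connected to the output. The transfer function of the hidden units is analytic and passes through the origin with nonzero slope, as tanh does. If the patterns that the direct connections fail to fit span the input space, then the best solution using only those connections is a saddle point. We prove that this saddle point attracts on-line backpropagation with a small constant learning parameter: sufficiently small hidden weights tend to zero for every sequence of shuffles of the training set, with or without momentum. For training sets in general position, hidden units of low gain and no momentum, there is no escape by any order of the patterns, even if they may be repeated and omitted at will. For the XOR problem, with one layer of tanh units and a linear output, this separates batch learning from on-line learning. For almost all initial weights and sufficiently low gain, batch learning reaches zero error, while on-line learning with the same small learning parameter fails for every order.

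## 1 Introduction

The shape of an error surface is studied in order to predict whether a network will learn. Sprinkhuizen-Kuyper and Boers [15] analysed the XOR network with one hidden unit and direct connections from the inputs to the output. They found that all its stationary points with nonzero error are saddle points. They also observed that these points are *unstable*: the gradients of the individual patterns cancel there, but do not vanish. Batch learning follows the sum of these gradients, whereas on-line learning follows them one at a time and so keeps moving. They therefore expected on-line learning to escape, and proposed to exploit instability in other networks as well.

This paper shows that instability can have the opposite effect. The motion caused by the individual patterns can itself hold a network at a saddle point. The effect needs no randomness, and under the conditions of section 6 a teacher who knows all the weights and chooses every pattern cannot undo it.

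### 1.1 Representation

Our networks extend the one of [15] to any number of hidden units, with arbitrary feedforward connections among them. With $N$ patterns spanning an input space of dimension $D$ (the threshold input included), $N-D$ hidden units can represent the training set exactly. In that case a path of non-increasing error leads from our saddle point to zero error. Such paths are known to exist in large classes of networks with skip connections [11]. Wide layered networks can have suboptimal local minima [5], but the failure described here needs none.

### 1.2 Learning

Sufficiently noisy gradient methods escape from saddle points that have a direction of negative curvature [6, 12]. Our saddle point is degenerate, like the point with all weights zero in [15]. Suppose that the patterns which are not fitted there span the input space. We prove that on-line learning with a small learning parameter $\alpha$ drives small hidden weights to zero:

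- for every choice of the order within each epoch, with or without momentum (theorem 5.1);
- with high probability if the patterns are drawn independently, for convex error functions and without momentum (theorem 5.2).

For tanh units, "small" means at most a constant times $\sqrt\alpha$.

The mechanism can be seen in the model $F=(u+vw)x$ with one input. A step that adds $\Delta$ to $u$ multiplies $v\pm w$ by $1\pm\Delta$. Many steps multiply it by about $\exp(\pm\sum\Delta-\frac12\sum\Delta^2)$. The first sum is the displacement of $u$, which is bounded. The second sum diverges, precisely because the stationary point is unstable.

The closest earlier work is that of Chen et al. [4], who showed in a diffusion model of training that gradient noise can attract a network to a simpler subnetwork ("stochastic collapse"). Ziyin et al. gave examples of attraction to non-minima [18] and related it to products of random matrices [17]. A related drift towards small individual gradients was found for label noise [3], on average over shuffles [14], and with momentum [7]. These explanations of trapping rest on random sampling. What we add is a proof for the discrete nonlinear algorithm and for infinite time which, apart from theorem 5.2, holds for each individual order.

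### 1.3 The order of the patterns

Experiments show that whoever chooses the order has much control over what is learned [9, 13]. The architecture gives rise to manifolds that training never leaves [16], but a lower-dimensional manifold has volume zero and is missed by random initial weights.

Theorem 6.1 gives an open set of initial weights from which no order succeeds. It requires a training set in general position, no momentum, and a gain that is low in relation to the learning parameter. For tanh units this set contains any prescribed ball once the gain is low enough. Theorem 7.1 shows for the XOR problem that batch learning succeeds under the same conditions.

Section 2 defines the networks and section 3 describes the saddle point. Section 4 computes the effect of a single step. Section 5 treats epochs and random patterns, section 6 arbitrary orders, and section 7 batch learning. Section 8 gives the conclusions. An appendix contains two theorems on successive projections.

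## 2 The training set and the networks

The training set has $N$ distinct input vectors $x_i\in\mathbb R^D$, which span $\mathbb R^D$. Their first coordinate is the threshold input 1. The vector $h$ of the $m\ge1$ hidden units and the input $F$ of the output unit are given by

$$h=\varphi(Wx+Kh),\qquad F=u\cdot x+v\cdot h. \tag{2.1}$$

The weights $\theta=(u,z,K)$ fall into three groups:

- the *direct weights* $u$;
- the *hidden weights* $z=(v,W)$, where $W$ has rows $w_1,\dots,w_m$;
- the *lateral weights* $K$, a strictly lower triangular matrix with any prescribed set of free entries, possibly empty.

All norms are Euclidean. The transfer function $\varphi$ is real analytic and not a polynomial, with $\varphi(0)=0$ and $\varphi'(0)\ne0$. We put $p=2$ if $\varphi''(0)=0$, and $p=1$ otherwise. Let $f(s)=1/(1+e^{-s})$. Then $\tanh$ and $f-\frac12$ have $p=2$, while $sf(s)$ has $p=1$.

The error is $E=\sum_i e_i(F(x_i))$. Each $e_i$ is smooth, vanishes at the desired value $\tau_i$, and satisfies

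$$e_i'(F)=\omega_i(F)\,(F-\tau_i),\qquad \omega_i \text{ continuous},\quad 0<\omega_i\le1. \tag{2.2}$$

Three examples are:

- (Q) the quadratic error of a linear output, $e_i=\frac12(F-\tau_i)^2$;
- (C) the relative entropy of a sigmoid output, for which $e_i'=f(F)-f(\tau_i)$;
- (S) the quadratic error of a sigmoid output, $e_i=\frac12(f(F)-f(\tau_i))^2$.

For an order $i_0,i_1,\dots$ of the patterns, on-line learning is

$$\theta_{t+1}-\theta_t=s_t\nabla F(x_{i_t})+\beta(\theta_t-\theta_{t-1}),\qquad s_t=-\alpha\,e_{i_t}'(F(x_{i_t})). \tag{2.3}$$

Here $\theta_{-1}=\theta_0$, the learning parameter $\alpha>0$ is constant, and $0\le\beta<1$ is the momentum parameter. An *epoch* is a run of $N$ steps containing each pattern once. Batch learning is $\theta_{t+1}=\theta_t-\alpha\nabla E$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the training set, the error function, the network, $\beta$ and the radius $R$ below. They never depend on the time or on the order. The same holds for the constants in $O(\cdot)$.

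## 3 The linear solution is an unstable saddle point

This section locates the trap and shows that it is not a local minimum.

Let $E_0(u)=\sum_i e_i(u\cdot x_i)$ be the error without hidden units. Let $u^*$ be a stationary point of $E_0$, and put $r_i=e_i'(u^*\cdot x_i)$. We use two conditions.

- **(A)** For some $R,\mu>0$ we have $y\cdot\nabla E_0(u^*+y)\ge\mu|y|^2$ whenever $|y|\le2R$.
- **(B)** The vectors $x_i$ with $r_i\ne0$ span $\mathbb R^D$.

Condition (A) holds with a small $R$ if the Hessian of $E_0$ at $u^*$ is positive definite. For the errors (Q) and (C) it holds with every $R$, and $u^*$ is the unique minimum of $E_0$. Since $\sum r_ix_i=0$, condition (B) holds whenever $E_0(u^*)>0$ and every $D$ inputs are linearly independent. It also holds for the parity of two or more bits, where no $r_i$ is zero.

Since $v\cdot h=O(|z|^2)$, each point $(u^*,0,K)$ is stationary for $E$. The gradient of pattern $i$ with respect to $u$ is $r_ix_i$, so under (B) this point is unstable.

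We claim that the vectors $(\varphi(w\cdot x_i))_{i\le N}$, with $w$ in any neighbourhood of zero, span $\mathbb R^N$. Write $x_i=(1,\xi_i)$ and choose $a$ such that the numbers $a\cdot\xi_i$ are distinct. Suppose that $\sum_i c_i\varphi(b+\varepsilon a\cdot\xi_i)=0$ for all small $b$ and $\varepsilon$. Differentiating $n$ times with respect to $\varepsilon$ at zero gives

$$\varphi^{(n)}(b)\sum_i c_i(a\cdot\xi_i)^n=0 .$$

No derivative of $\varphi$ vanishes identically near zero. So all these sums vanish, and the Vandermonde determinant shows that all $c_i$ are zero.

While $v=0$, the weights $W$ and $K$ can be changed without changing the error. By the claim there is an arbitrarily small $w_1$ with $\partial E/\partial v_1=\sum r_i\varphi(w_1\cdot x_i)\ne0$. Hence both smaller and larger errors occur arbitrarily near $(u^*,0,K)$.

If $m\ge N-D$, first move to $K=0$ and to a $W$ for which the inputs and the hidden units together span $\mathbb R^N$. Then move $(u,v)$ along a straight line to an exact solution. Each $F(x_i)$ moves monotonically to $\tau_i$, so the error does not increase.

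**Theorem 3.1** *Under (B), each point $(u^*,0,K)$ is an unstable saddle point. If $m\ge N-D$, a path of non-increasing error joins it to a point with $E=0$.*

## 4 The effect of one step on the hidden weights

In the example of section 1.2 the factors $1\pm\Delta$ commute. With more inputs they become matrices that do not commute, so the order matters. This section shows that in suitable coordinates the leading effect of the order is a rotation, which leaves the size of the hidden weights unchanged.

Let $|z|\le1$ and $|K|\le3$, and put $A=\varphi'(0)(I-\varphi'(0)K)^{-1}$. Since $K$ is nilpotent, both $A$ and $A^{-1}$ exist and are bounded. Equation (2.1) gives $h=AWx+O(|W|^{p+1})$. So the analytic function $G=v\cdot h$ satisfies

$$G=O(|z|^2),\qquad \nabla_zG=B(x)z+O(|z|^{p+1}),\qquad \nabla_KG=O(|z|^2), \tag{4.1}$$

where

$$B(a)(v,W)=(AWa,\;A^{\mathsf T}v\,a^{\mathsf T}).$$

The map $B(a)$ is the Hessian of $v\cdot AWa$ with respect to $z$. It is therefore symmetric, linear in $a$ and smooth in $K$. Moreover $|B(a)z|^2\ge c(|Wa|^2+|v|^2|a|^2)$. For any vectors $a_t$ it follows that

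$$\sum_t(w\cdot a_t)^2\ge\kappa|w|^2\ \text{ for all } w\quad\Longrightarrow\quad\sum_t|B(a_t)z|^2\ge c\kappa|z|^2 . \tag{4.2}$$

For symmetric matrices $X$ and $Y$, multiplication of the power series gives

$$T:=e^{-Y-X}(I+X)e^{Y}=I+\tfrac12(XY-YX)-\tfrac12X^2+\cdots .$$

The omitted terms have degree at least three. Each contains a factor $X$, because $T=I$ when $X=0$. The matrix $XY-YX$ is antisymmetric, so $T^{\mathsf T}T=I-X^2+\cdots$, with omitted terms of the same kind.

Take $X=B(\Delta)$ and $Y=B(y)$, with $\Delta$ and $y$ in a bounded set. Collecting the terms of $T^{\mathsf T}T$ that are linear in $\Delta$, we find for every vector $\zeta$ that

$$\begin{aligned}|T\zeta-\zeta|&\le C|\Delta|\,(|y|+|\Delta|)\,|\zeta|,\\ |T\zeta|^2&=|\zeta|^2-|B(\Delta)\zeta|^2+\ell\cdot\Delta+O\big(|\Delta|^2(|y|+|\Delta|)\big)|\zeta|^2.\end{aligned} \tag{4.3}$$

Here $\ell$ does not depend on $\Delta$, and $|\ell|\le C|y|^2|\zeta|^2$.

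Now consider a step $\theta^+=\theta+s\nabla F(x_i)$, and put $\Delta=sx_i$. By (4.1),

$$u^+=u+\Delta,\qquad z^+=(I+B(\Delta))z+O(|\Delta||z|^{p+1}),\qquad K^+=K+O(|\Delta||z|^2).$$

Let $y$ be $u$ minus a fixed vector, and put $\zeta=e^{-B(y)}z$, with $B$ taken at the current $K$. Then $c|z|\le|\zeta|\le C|z|$. The change of $K$ contributes $O(|\Delta||z|^3)$ to $\zeta^+$, so $\zeta^+=T\zeta+O(|\Delta||z|^{p+1})$. With (4.3) this proves the following theorem.

**Theorem 4.1** *For such a step, with $|z|\le1$, $|K|\le2$ and $y,\Delta$ bounded,*

$$\begin{aligned}|\zeta^+-\zeta|&\le C|\Delta|\,\big(|y|+|\Delta|+|z|^p\big)\,|\zeta|,\\ |\zeta^+|^2&=|\zeta|^2-|B(\Delta)\zeta|^2+\ell\cdot\Delta+O\big(|\Delta|^2(|y|+|\Delta|)+|\Delta||z|^p\big)|\zeta|^2,\end{aligned}$$

*where $\ell$ depends only on the weights before the step and $|\ell|\le C|y|^2|\zeta|^2$.*

## 5 Small hidden weights tend to zero

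In this section (A) and (B) hold, $|u_0-u^*|\le R$, $|K_0|\le1$, and $\alpha$ is sufficiently small. We estimate the weights up to their first exit from a region in which

$$|z|^p\le\eta\alpha,\qquad |K|\le2, \tag{5.1}$$

and then use the estimates to rule out that exit. The small number $\eta\le1$ will be fixed below. The constants do not depend on $\alpha$, nor on $\eta$ until it is fixed.

### 5.1 The case of epochs

Let the order be any sequence of epochs. We add $|u-u^*|\le2R$ to the conditions (5.1). Then $s_t=O(\alpha)$, and all steps are $O(\alpha)$. Put $d_t=u_{t+1}-u_t$, so that $d_t=\beta d_{t-1}+s_tx_{i_t}$.

*The momentum term.* By (4.1),

$$|z_{t+1}-z_t|\le\beta|z_t-z_{t-1}|+C\alpha|z_t| .$$

Induction gives $|z_{t+1}-z_t|\le C_1\alpha|z_t|$, with $C_1=2C/(1-\beta)$ and $\alpha$ small. Hence

$$|z_{t-j}-z_t|\le C_1\alpha j(1-C_1\alpha)^{-j}|z_t|.$$

Insert this and (4.1) in $\theta_{t+1}-\theta_t=\sum_j\beta^js_{t-j}\nabla F(\theta_{t-j},x_{i_{t-j}})$. The resulting series converge uniformly for small $\alpha$, and we obtain

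$$K_{t+1}-K_t=O(\alpha|z_t|^2),\qquad z_{t+1}-z_t=B(d_t)z_t+O(\alpha^2|z_t|). \tag{5.2}$$

Put $k=\beta/(1-\beta)$ and

$$y_t=u_t+kd_{t-1}-u^*,\qquad \hat z_t=z_t+k(z_t-z_{t-1}),\qquad g_t=\frac{s_tx_{i_t}}{1-\beta}.$$

Equation (2.3) becomes $y_{t+1}=y_t+g_t$ and $\hat z_{t+1}=\hat z_t+B(g_t)z_t+O(\alpha|z_t|^{p+1})$. By (5.1) and (5.2), the latter can be written as

$$\hat z_{t+1}=(I+B(g_t))\hat z_t-kB(g_t)B(d_{t-1})\hat z_t+O(\alpha^3+\eta\alpha^2)|\hat z_t|. \tag{5.3}$$

*The direct weights.* Divide time into blocks of two epochs. Since $G=O(\alpha)$, a block starting at time $t$ gives

$$y_{t+2N}=y_t-\frac{2\alpha}{1-\beta}\nabla E_0(u^*+y_t)+O(\alpha^2).$$

By (A) and $|\nabla E_0(u^*+y)|\le C|y|$, we get $|y_{t+2N}|\le(1-c\alpha)|y_t|+C\alpha^2$. Therefore

$$|y_t|\le Re^{-c\alpha t}+C\alpha . \tag{5.4}$$

*The hidden weights.* Put $\zeta_t=e^{-B(y_t)}\hat z_t$ and $\epsilon_t=\alpha|y_t|^2+\alpha^3+\eta\alpha^2$. Note that $\alpha^2|y_t|\le\epsilon_t$. Equations (4.3), (5.2) and (5.3) give

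$$|\zeta_{t+1}|^2=|\zeta_t|^2-|B(g_t)\zeta_t|^2-2k\,B(g_t)\zeta_t\cdot B(d_{t-1})\zeta_t+O(\epsilon_t)|\zeta_t|^2 .$$

Since $g_t+kd_{t-1}=d_t/(1-\beta)$, we can complete the square. For

$$V_t=|\zeta_t|^2+k^2|B(d_{t-1})\zeta_t|^2,$$

which lies between $c|z_t|^2$ and $C|z_t|^2$, the result is

$$V_{t+1}=V_t-\frac{1+\beta}{1-\beta}\,|B(d_t)\zeta_t|^2+O(\epsilon_t)V_t . \tag{5.5}$$

Sum (5.5) over a block. In the middle term we may replace $\zeta_t$ and $K_t$ by their values at the start of the block, at a cost of $O(\alpha^3)V$. We write these starting values without a time index. From $s_tx_{i_t}=d_t-\beta d_{t-1}$ we get

$$4\sum_{\text{block}}|B(d_t)\zeta|^2\ge\sum_{\text{second epoch}}|B(s_tx_{i_t})\zeta|^2 .$$

Here $s_t=-\alpha\,(r_{i_t}+O(|y|+\alpha))$, and every pattern occurs once on the right. By (B) and (4.2), the right side is at least $(c\alpha^2-C\epsilon)V$.

Fix $\eta$ small enough, and then take $\alpha$ small enough. Each block now multiplies $V$ by at most $1-c\alpha^2+C\alpha|y|^2$. By (5.4), the sum of $\alpha|y|^2$ over the blocks up to time $t$ is at most $C+C\alpha^3t$. Hence

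$$|z_t|\le C|z_0|e^{-c\alpha^2t}. \tag{5.6}$$

By (5.2), the total change of $K$ is then at most $C|z_0|^2/\alpha$. If $|z_0|^p$ is a sufficiently small multiple of $\alpha$, these bounds and (5.4) exclude a first exit from the region. We have arrived at the following theorem.

**Theorem 5.1** *Assume (A) and (B), and let $0\le\beta<1$. There are $\alpha_0,c,C>0$ with the following property. If $\alpha\le\alpha_0$, $|u_0-u^*|\le R$, $|K_0|\le1$ and $|z_0|\le c\alpha^{1/p}$, then for every sequence of epochs*

$$|z_t|\le C|z_0|e^{-c\alpha^2t}\quad\text{and}\quad\limsup_{t\to\infty}|u_t-u^*|\le C\alpha .$$

Consider the XOR problem of [15], with error (S), desired outputs 0.1 and 0.9, and one hidden unit. Centre that unit by taking $\varphi=f-\frac12$. This only shifts the output threshold by $v/2$, so the error surface is that of [15] in other linear coordinates. At $u^*=0$ we have $r_i=\pm0.1$, and the Hessian of $E_0$ is $\frac1{16}\sum x_ix_i^{\mathsf T}$. Hence (A) and (B) hold.

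**Conclusion:** *The simplest XOR network with a centred hidden unit has no local minima with nonzero error. Nevertheless, if $\alpha$ is small and all initial weights are smaller than $c\sqrt\alpha$, on-line learning by epochs ends with an error of $0.32+O(\alpha^2)$, however the epochs are shuffled.*

### 5.2 The case of random patterns

Now let the patterns be drawn independently and uniformly, let $\beta=0$, and let the error be (Q) or (C). Put $y=u-u^*$ and $\zeta=e^{-B(y)}z$.

By (2.2), a step moves $u$ a fraction $\alpha\omega_i|x_i|^2\le1$ of the way to the hyperplane $u\cdot x_i=\tau_i-G(x_i)$. Theorem A.1 therefore bounds $|y|$ by a constant as long as (5.1) holds. For these two errors, (A) holds on the whole of that bounded set.

Let $\mathbb E$ denote the expectation over the next pattern. Then

$$\mathbb E\Delta=-\frac\alpha N\nabla E_0(u)+O(\alpha^2).$$

The set $z=0$ is invariant, so we may assume $z\ne0$. By theorem 4.1, (B) and (4.2), the quantity $Z=|\zeta^+|^2/|\zeta|^2-1$ satisfies $|Z|\le C\alpha$ and

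$$\mathbb EZ\le-c\alpha^2+C\eta\alpha^2+C\alpha|y|^3+C\alpha^2(|y|+\alpha).$$

To absorb the terms with $y$, let $\psi=\nu|y|^2+\Lambda|y|^4$, where $0<\nu\le1\le\Lambda$. Write $C_\Lambda$ for constants that may depend on $\Lambda$. Taylor's formula and (A) give $|\psi^+-\psi|\le C_\Lambda\alpha(|y|+\alpha)$ and

$$\mathbb E(\psi^+-\psi)\le-c\alpha\psi+C\nu\alpha^2+C_\Lambda\alpha^2(|y|+\alpha).$$

So $M=e^\psi|\zeta|^2$ satisfies

$$\frac{\mathbb EM^+}{M}\le1-c\alpha^2+C(\eta+\nu)\alpha^2-c\alpha\psi+C\alpha|y|^3+C_\Lambda\alpha^2(|y|+\alpha).$$

First fix $\eta$ and $\nu$ with $C(\eta+\nu)\le c/2$. Next fix $\Lambda$ so large that $C|y|^3\le c\psi/2$ for all $y$. Finally use $C_\Lambda\alpha^2|y|\le c\alpha\nu|y|^2/2+O(\alpha^3)$. For small $\alpha$ and a new $c$ this gives

$$\mathbb EM^+\le(1-c\alpha^2)M .$$

Thus $M$, stopped at the first exit from (5.1), is a nonnegative supermartingale. By the maximal inequality, an exit through the bound on $z$ has probability at most $C|z_0|^2\alpha^{-2/p}$.

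The expected sum of $M_t$ before the exit is at most $C|z_0|^2/\alpha^2$. So the expected total change of $K$ is at most $C|z_0|^2/\alpha$, which also bounds the probability of an exit through the bound on $K$. If there is no exit, then $\sum M_t$ is almost surely finite and $z_t\to0$.

**Theorem 5.2** *Let the error be (Q) or (C), assume (B), and let $\beta=0$ and $R>0$. There are $\alpha_0,C>0$ such that, if $\alpha\le\alpha_0$, $|u_0-u^*|\le R$ and $|K_0|\le1$, on-line learning with independent uniformly drawn patterns gives $z_t\to0$ with probability at least $1-C|z_0|^2\alpha^{-2/p}$.*

## 6 With low gain no order escapes

An arbitrary order can move $u$ far from $u^*$ by dwelling on a few patterns. This section shows that the trap survives if the hidden units have a low gain. Progress will be measured by the distance that $u$ has travelled instead of by the number of steps.

We call the training set *in general position* if

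- $N>D$ and every $D$ of the inputs are linearly independent, and
- no $D+1$ of the equations $u\cdot x_i=\tau_i$ have a common solution.

This holds for the XOR problem and for almost every training set with $N>D$.

Assume general position, let $\beta=0$, and fix any $\alpha$ with $\alpha|x_i|^2\le1$ for all $i$. Give the hidden units the transfer function $\varphi(\gamma s)$, with gain $0<\gamma\le1$, and let $|u_0|\le R$. The constants may now depend on $\alpha$, but not on $\gamma$.

Write $\bar\theta=\gamma\theta$, and keep the letters $F$ and $G$ for the network with gain 1. The network with gain $\gamma$ computes $\gamma^{-1}F(\bar\theta,x)$. So a learning step is

$$\bar\theta^+=\bar\theta+\gamma s_t\nabla F(\bar\theta,x_{i_t}). \tag{6.1}$$

We estimate the weights up to their first exit from the region

$$|\bar z|^p\le\eta\gamma,\qquad|\bar K|\le2, \tag{6.2}$$

where $\eta\le1$ is again fixed later.

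*The direct weights.* By (2.2), their step is

$$\Delta_t=\lambda_t\,(o_{i,t}-u_t\cdot x_i)\frac{x_i}{|x_i|^2},\qquad o_{i,t}=\tau_i-\gamma^{-1}G(\bar\theta_t,x_i),$$

with $i=i_t$ and $\lambda_t=\alpha\omega_i|x_i|^2\le1$. By (4.1) and (6.2), $|o_{i,t}-\tau_i|\le C\eta$.

For small $\eta$, theorem A.1 gives $|u_t|\le R_1$. The arguments of the $\omega_i$ then lie in a fixed compact set, so $\lambda_t\ge\lambda_0>0$. Neither $R_1$ nor $\lambda_0$ depends on $\eta$ or $\gamma$. Equations (4.1) and (6.1) also give, for every $i$,

$$|o_{i,t+1}-o_{i,t}|\le C|\bar z_t|^2|\Delta_t|\le C\eta|\Delta_t| .$$

For small $\eta$, theorem A.2 now supplies $L,\kappa>0$ such that, on every time interval,

$$\sum|\Delta_t|\ge L\quad\Longrightarrow\quad\sum(w\cdot\Delta_t)^2\ge\kappa|w|^2\ \text{ for all } w. \tag{6.3}$$

*The hidden weights.* Divide time into *stages*. A stage ends as soon as the sum of its $|\Delta_t|$ reaches $L$, so this sum is at most $L+2R_1$. The last stage may remain incomplete.

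Apply theorem 4.1 to (6.1), with $y=\gamma u$, with step $\gamma\Delta_t$ and with $\zeta=e^{-B(\gamma u)}\bar z$. During any stage, $\zeta$ changes by $O(\gamma^2)|\zeta|$, and $\bar K$ changes by $O(\gamma|\zeta|^2)=O(\gamma^2)$. Using the values of $\zeta$ and $\bar K$ at the start of a complete stage, we obtain

$$|\zeta_{\rm end}|^2=|\zeta|^2-\gamma^2\sum_{\rm stage}|B(\Delta_t)\zeta|^2+O(\gamma^3+\eta\gamma^2)|\zeta|^2 .$$

By (6.3) and (4.2), the sum is at least $c|\zeta|^2$. Fix $\eta$ small enough and take $\gamma$ small enough. Then every complete stage multiplies $|\zeta|^2$ by at most $1-c\gamma^2$.

Since $e^{\pm B(\gamma u)}=I+O(\gamma)$, it follows that $|\bar z_t|\le2|\bar z_0|$. Summing over the stages bounds the total change of $\bar K$ by $C|\bar z_0|^2/\gamma$. So there is no exit from (6.2) if $|\bar K_0|\le1$ and $|\bar z_0|^p$ is a sufficiently small multiple of $\gamma$.

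The hidden units contribute $\gamma^{-1}G=O(\gamma|z_0|^2)$ to the input of the output unit. If more than $D$ patterns occur infinitely often, then theorem A.2(i) shows that infinitely many stages are completed. This proves the following theorem.

**Theorem 6.1** *Let the training set be in general position, let $\beta=0$, $0<\alpha\le1/\max_i|x_i|^2$ and $R>0$. There are $\gamma_0,c,C>0$ with the following property. If the gain satisfies $\gamma\le\gamma_0$ and*

$$|u_0|\le R,\qquad|z_0|\le c\,\gamma^{1/p-1},\qquad|K_0|\le1/\gamma,$$

*then for every order of the patterns and for all $t$,*

$$|z_t|\le2|z_0|\qquad\text{and}\qquad E(\theta_t)\ge\inf_uE_0(u)-C\gamma|z_0|^2 .$$

*If more than $D$ patterns occur infinitely often, then $z_t\to0$.*

The infimum is positive, because no linear function fits the training set. The theorem covers orders chosen with knowledge of the current weights, since each such choice produces some sequence of patterns. For tanh units the bound on $z_0$ is $c\gamma^{-1/2}$, so any given initial weights qualify when the gain is low enough.

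## 7 Batch learning solves the XOR problem under the same conditions

It remains to show that the failure in theorem 6.1 is due to on-line learning, and not simply to the low gain. We do so for the XOR problem. First we show that batch learning gets below the level of the saddle point, and then that it goes on to zero error.

Take the inputs $(1,\xi_1,\xi_2)$ with $\xi_1,\xi_2=\pm1$, the desired values $\xi_1\xi_2$, and the error (Q). Let there be $m$ hidden units with transfer function $\tanh(\gamma s)$, and no lateral weights. Then $\inf E_0=2$.

The network is odd in $x$. So we may replace the inputs by $a_i=\tau_ix_i$ and all desired values by 1. The $a_i$ are the four vectors of signs with product 1, and they satisfy $\sum a_i=0$ and $\sum a_ia_i^{\mathsf T}=4I$.

In the weights $\bar\theta=\gamma\theta$, batch learning is gradient descent with the same $\alpha$ on

$$\bar E=\gamma^2E=\tfrac12\sum_i(F(\bar\theta,a_i)-\gamma)^2=2|b|^2+2(q-\gamma)^2, \tag{7.1}$$

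where

$$b=\bar u+\tfrac14\sum_{j,i}\bar v_j\tanh(\bar w_j\cdot a_i)\,a_i,\qquad q=\sum_j\bar v_jP(\bar w_j),\qquad P(w)=\tfrac14\sum_i\tanh(w\cdot a_i).$$

The function $P$ is odd in each coordinate of $w=(w^0,w^1,w^2)$. Its Taylor series gives

$$P(w)=-2w^0w^1w^2\,(1+O(|w|^2)), \tag{7.2}$$

with an analytic last factor. By the factorization in [15, section 4], $P$ vanishes only on the coordinate planes, where it changes sign. So $q$ has no local extreme, and by (7.1) this error surface too has no local minima with nonzero error.

### 7.1 Passing the level of the saddle point

The leading term of $q$ is $q_4(z)=\sum_j\pi_j$, with $\pi_j=-2v_jw_j^0w_j^1w_j^2$. Assume that, for each hidden unit, its four initial weights have distinct squares. This excludes only a set of volume zero.

Follow the differential equation $\dot z=\nabla q_4(z)$ from $z_0$. The four squares of unit $j$ all have derivative $2\pi_j$, so their differences are constant. The three largest therefore stay away from zero, and $\dot\pi_j=|\nabla\pi_j|^2$ has a positive lower bound.

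If the solution exists for all time, then $q_4\to\infty$. If it becomes unbounded in finite time, then some $\pi_j$ tends to $+\infty$, while the others are increasing. In both cases there is a time $T_0>0$ at which the solution exists and $q_4>0$.

In this subsection the constants may depend on $\theta_0$ and on $\alpha\le\frac14$. As long as the batch iterates $z_t$ stay within distance 1 of this solution on $[0,T_0]$, we have $\bar z=O(\gamma)$ and $\partial b/\partial\bar z=O(\gamma)$. By (7.1), a step changes $\bar u$ by $-4\alpha b$ and $\bar z$ by $O(\gamma|b|+\gamma^4)$. For small $\gamma$ this gives $|b_{t+1}|\le(1-2\alpha)|b_t|+C\gamma^5$, and hence

$$|b_t|\le C\gamma(1-2\alpha)^t+C\gamma^5 .$$

For the unscaled hidden weights, (7.1) and (7.2) give

$$z_{t+1}=z_t+4\alpha\gamma^3\,\nabla q_4(z_t)+O(|b_t|+\gamma^5).$$

This is Euler's method with step $4\alpha\gamma^3$. Up to $t_1=\lfloor T_0/(4\alpha\gamma^3)\rfloor$, the perturbations add up to $O(\gamma)$. By Gronwall's inequality, the iterates follow the solution with an error $O(\gamma)$.

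At time $t_1$ we therefore have $\bar\theta=O(\gamma)$, $b=O(\gamma^5)$ and $c\gamma^4\le q\le C\gamma^4$. For small $\gamma$ it follows that

$$\bar E-2\gamma^2=2|b|^2+2q^2-4\gamma q<0 .$$

### 7.2 Reaching zero error

We bound the length of the remaining path by the method of Łojasiewicz (see [1]). Work in a small fixed ball $|\bar\theta|\le\rho$. Its radius and the constants below do not depend on $\gamma$ or $\alpha$.

Differentiate $\bar v_jP(\bar w_j)$ with respect to whichever of its four variables is smallest in absolute value. By (7.2), the derivative has absolute value at least $c|\bar v_jP(\bar w_j)|^{3/4}$. Hence $|\nabla q|\ge c|q|^{3/4}$.

From (7.1) we have $|\nabla\bar E|\ge4|b|$ and $|\nabla\bar E|\ge4|q-\gamma||\nabla q|-C|b|$. If $\bar E<2\gamma^2$, then $0<q<2\gamma$ and $2\gamma^2-\bar E\le4\gamma q$. Together these give

$$|\nabla\bar E|\ge c\,\bar E^{1/2}q^{3/4}\ge c\,\bar E^{1/2}\Big(\frac{2\gamma^2-\bar E}{\gamma}\Big)^{3/4}. \tag{7.3}$$

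Let $H$ bound the Hessian of $\bar E$ in the ball for all $\gamma\le1$, and let $\alpha\le1/(2H)$. Join successive iterates by straight segments. Along a segment inside the ball, the gradient differs from its initial value by at most half the length of that value. So $\bar E$ decreases at a rate of at least $|\nabla\bar E|/3$ per unit of length.

By (7.3), the path after time $t_1$ has length at most

$$C\gamma^{3/4}\int_0^{2\gamma^2}s^{-1/2}(2\gamma^2-s)^{-3/4}\,ds\le C\gamma^{1/4}$$

before it leaves the ball. For small $\gamma$ it therefore never leaves, and it converges to a stationary point with $\bar E<2\gamma^2$. By (7.3), the error at that point is zero. Combining this with theorem 6.1 gives the last theorem.

**Theorem 7.1** *Consider the XOR problem and the network of this section, with any $m\ge1$. There is an $\alpha_0>0$ such that, for every $\alpha\le\alpha_0$, almost every $\theta_0$ and every sufficiently low gain $\gamma$ (depending on $\alpha$ and $\theta_0$):*

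- *batch learning from $\theta_0$ converges to a point with $E=0$;*
- *on-line learning from $\theta_0$, without momentum, has $E\ge2-C\gamma$ at all times and for every order of the patterns, where $C$ does not depend on $\gamma$.*

In particular, if $\theta_0$ is drawn from any fixed distribution with a density, the probability that both statements hold tends to one as $\gamma\to0$.

## 8 Conclusions

Exact representation, the absence of local minima and the instability of all other stationary points do not together imply that on-line backpropagation learns. In the networks studied here, the direct weights keep moving to and fro between patterns that they cannot fit, and this motion wears down the hidden weights. For small initial weights, neither shuffling nor momentum prevents this. For low gain and a training set in general position, no curriculum or other rule for selecting the patterns prevents it in learning without momentum. Batch learning has no such motion, and on the XOR problem at low gain it succeeds where every on-line order fails.

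The results have three limits. First, they require $\varphi(0)=0$. The uncentred sigmoid is not covered, and with that function on-line learning escaped in the experiment of [15]. The centred and the uncentred network have the same error surface up to a linear change of coordinates, so a classification of the stationary points cannot explain the difference. Second, the learning parameter is constant. We make no claim for decreasing learning parameters. Third, the result for arbitrary orders needs low gain. For the error (Q), this is equivalent to scaling down both the desired outputs and the initial weights. We have not determined the largest admissible gain, nor whether general position is necessary.

## APPENDIX: Two theorems on successive projections

This appendix concerns sequences $u_{t+1}=u_t+\Delta_t$ with

$$\Delta_t=\lambda_t\,(o_{i,t}-u_t\cdot x_i)\frac{x_i}{|x_i|^2},\qquad i=i_t,\quad0\le\lambda_t\le1. \tag{A.1}$$

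The order $i_t$ is arbitrary. Each step moves part of the way towards a hyperplane, whose offset $o_{i,t}$ may vary with time. The *path length* of a time interval is the sum of its $|\Delta_t|$.

### The direct weights are bounded

We use the following result of Aharoni, Duchet and Wajnryb [2] (see also [10]). *Every sequence obtained from a point of $\mathbb R^D$ by successive orthogonal projections on members of a finite family of affine hyperplanes is bounded.*

**Theorem A.1** *If $|o_{i,t}-\tau_i|\le1$ for all $i$ and $t$, then $|u_t|\le|u_0|+C$, where $C$ depends only on the training set.*

**Proof** Consider the projections on the $2N$ hyperplanes $u\cdot x_i=\tau_i\pm1$. They do not increase distances. Suppose that the images of the origin under their finite products formed an unbounded set. Then the same would hold for every starting point, and concatenating suitable products would contradict the cited result. So every product maps $u_0$ into a ball of radius $|u_0|+C$.

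Each step (A.1) is a convex combination of the identity and two of these affine maps. Hence $u_t$ is a convex combination of points of that ball. ❑

### A long path moves in all directions

**Theorem A.2** *Let the training set be in general position, and let $R_1,\lambda_0>0$. There are $\eta_0,L,\kappa>0$ with the following property. Suppose that, for all $i$ and $t$,*

$$|u_t|\le R_1,\qquad\lambda_t\ge\lambda_0,\qquad|o_{i,t}-\tau_i|\le\eta_0,\qquad|o_{i,t+1}-o_{i,t}|\le\eta_0|\Delta_t| .$$

*Then:*

*(i) every interval in which $D+1$ different patterns occur has path length at least $\kappa$;*

*(ii) every interval with path length at least $L$ satisfies $\sum(w\cdot\Delta_t)^2\ge\kappa|w|^2$ for all $w$.*

**Proof** For a set $J$ of at most $D$ patterns, let $\delta_J(t)$ be the distance from $u_t$ to the affine subspace $\{u: u\cdot x_i=o_{i,t}\text{ for } i\in J\}$. These inputs are linearly independent. So $\delta_J$ is bounded, does not decrease when $J$ is enlarged, and satisfies $\delta_J\le C\sum_{i\in J}\delta_{\{i\}}$. Every step changes it by at most $C|\Delta_t|$.

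If $i_t\in J$, then $|\Delta_t|=\lambda_t\delta_{\{i_t\}}(t)\le\delta_J(t)$. With the offsets held fixed, such a step lowers $\delta_J^2$ by $(2/\lambda_t-1)|\Delta_t|^2\ge|\Delta_t|^2$. Including the change of the offsets, we get

$$\delta_J(t+1)^2\le\delta_J(t)^2-|\Delta_t|^2+C\eta_0|\Delta_t|\,\delta_J(t). \tag{A.2}$$

Suppose that pattern $i$ occurs in an interval with path length $S$. At that moment $\delta_{\{i\}}\le S/\lambda_0$. So at the start of the interval

$$\delta_{\{i\}}\le CS. \tag{A.3}$$

If $D+1$ patterns occur, the starting point therefore satisfies $|u\cdot x_i-\tau_i|\le CS+\eta_0$ for all of them. By general position, the largest of these residuals has a positive lower bound that does not depend on $u$. For small $\eta_0$ this proves (i).

*Intervals with few patterns.* We claim, for small $\eta_0$, that an interval using only patterns from a set $J$ with $|J|\le D$ satisfies

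$$\sum|\Delta_t|^{1/2}\le C\,\delta_J(\text{start})^{1/2}. \tag{A.4}$$

For fixed hyperplanes, estimates of this kind are due to Güntürk and Thao [8]. Ours move, so we give a proof, by induction on $|J|$. The case of empty $J$ is trivial.

Cut the interval into pieces, each ending as soon as all patterns of $J$ have occurred in it. The last piece may be incomplete. Let $\delta$ be the value of $\delta_J$ at the start of a piece. Apart from its completing step, the piece uses a proper subset of $J$. By induction, that part has $\sum|\Delta_t|^{1/2}\le C\delta^{1/2}$, and hence path length at most $C\delta$. The completing step is then also at most $C\delta$. So each piece satisfies

$$\sum|\Delta_t|^{1/2}\le C\delta^{1/2},\qquad S\le C\delta,\qquad\delta_J(t)\le C\delta .$$

For a complete piece, (A.3) gives

$$\delta\le CS\le C\max|\Delta_t|^{1/2}\,\delta^{1/2}.$$

So it contains a step of length at least $c\delta$. Summing (A.2) shows that the piece multiplies $\delta_J^2$ by at most $1-c^2+C\eta_0$, which is at most $1-c^2/2$ for small $\eta_0$. The contributions of the pieces thus form a geometric series, and (A.4) follows.

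*Rounds.* Cut an arbitrary interval into *rounds*, each ending as soon as $D+1$ different patterns have occurred in it. By (A.4) and the boundedness of a single step, every round, complete or not, satisfies

$$\sum|\Delta_t|^{1/2}\le C_*. \tag{A.5}$$

In particular its path length is at most $C_*^2$. By (i) and (A.5), every complete round contains a step of length at least some $c_*>0$. These two constants remain valid when $\eta_0$ is decreased.

By general position there is a $c_0>0$ such that, for every unit vector $w$, the set

$$J=\{i:|w\cdot x_i|<c_0|x_i|\}$$

has fewer than $D$ elements. Fix $w$, and suppose that all steps of the interval with $i_t\notin J$ have length at most $\varepsilon<c_*$.

By (A.5), these steps have total length at most $C_*\varepsilon^{1/2}$ in each round. The long step of a complete round must belong to $J$. By (A.2), each complete round therefore lowers $\delta_J^2$ by at least

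$$c_*^2-C\varepsilon^{1/2}-C\eta_0\ge c_*^2/2,$$

once $\varepsilon$ and $\eta_0$ are fixed small enough. Since $\delta_J$ is bounded, the number of complete rounds is at most some $n_0$ that does not depend on $w$.

An interval with path length at least $L=(n_0+2)C_*^2$ has more than $n_0$ complete rounds. So it contains a step with $i_t\notin J$ and $|\Delta_t|>\varepsilon$. For that step $(w\cdot\Delta_t)^2\ge c_0^2\varepsilon^2$, which proves (ii). ❑
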